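# On the Long-Run Event Rate of Event-Triggered Extremum Seeking: A Dissipativity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** The event-triggered extremum-seeking controller of Abdelgalil and Poveda transmits whenever its sampling error reaches a threshold $\sqrt\rho$. A smaller threshold is expected to buy accuracy with a higher event rate. We study this price in the long run. For the averaged system with gain $k$, and any cost that is bounded below and has an $L$-Lipschitz gradient, we bound the event rate explicitly in terms of $k$ and $L$ alone. If $L\le4/5$ and $k$ is below an absolute, non-explicit constant, the worst-case rate is exactly $kL$. This is the rate below which periodic sampling destabilizes a minimizer of curvature $L$. Some restriction on $L$ is necessary. For smooth strongly convex costs, the bounds extend semi-globally to the controller with dither amplitude $\varepsilon$, up to a factor $1+O(\varepsilon/\sqrt\rho)$, when $\rho$ and $\varepsilon/\sqrt\rho$ are small. If instead $\sqrt\rho\ll\varepsilon\ll1$ and the optimal cost is nonzero, the rate has order $1/(\varepsilon\sqrt\rho)$.

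## I. INTRODUCTION

Extremum seeking (ES) steers a plant to the minimizer of an unknown cost by probing it with a fast dither [1]. Such a loop keeps running long after the minimizer has been located. When it is closed over a network, its communication cost is therefore largely a steady-state cost.

Event-triggered control aims to lower this cost by transmitting only when a sampling error becomes large [2]. The usual guarantee is a dwell time, which may be far shorter than the average time between events. Precise results on average traffic mostly concern linear systems: scalar stochastic plants [3], planar systems with scale-invariant triggers [4], [5], and periodically checked triggers, treated by finite-state abstraction [6].

Event-triggered ES was introduced in [7]. In the hybrid design of Abdelgalil and Poveda [8], the gradient estimate is low-pass filtered, and the plant input and the filter output are both resampled when their joint error reaches $\sqrt\rho$. For small gains, they state semi-global practical stability and a dwell time. They also remark that lowering $\rho$ improves accuracy but requires faster sampling. For an unfiltered loop with quadratic cost, the later works [9], [10] give explicit dwell times, of the order of the trigger offset divided by the dither frequency. These vanish as the accuracy improves.

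We ask how many events per unit time the loop of [8] generates in the long run, and how this compares with periodic sampling. For its averaged, or *target*, system, and costs that are bounded below with $L$-Lipschitz gradient, we prove the following.

- For every gain $k$, the rate has an explicit bound that does not depend on the threshold, the dimension, or the initial condition (Theorem 1).
- If $L\le4/5$ and $k$ is below an absolute constant, the worst-case rate is exactly $kL$ (Theorem 2). On a strongly convex quadratic cost in this range, every solution thus has a lower rate than every exponentially stabilizing periodic sampler.
- For large $L$ and $k\to0$, the worst-case rate is instead about $kL^2/2$ (Proposition 2).

For strongly convex costs and small thresholds, Theorem 3 transfers the upper bounds to the dithered controller, as long as the threshold dominates the ripple and bias caused by the dither.

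For the strongly convex target system, input-to-state stability already gives some threshold-independent bound. It gives neither the exact constant nor the nonconvex case, and to our knowledge both are new. The closest phenomenon we know is the "edge of stability" of normalized gradient descent, whose effective step size adjusts itself to about $2/L$ [11], [12]. Here the trigger fixes the step length of the joint state, and the filter adds a state-dependent lag. Our main tool is a dissipation inequality, in the sense of [13], that is tight on a rotating solution.

Section II describes the loop. Section III treats the target system, and Section IV the dithered controllers. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For $L>0$, the class $\mathcal F_L$ consists of the $\mathcal C^1$ functions $\phi:\mathbb R^n\to\mathbb R$ that are bounded below and have an $L$-Lipschitz gradient. They need not be convex. The following assumption, made throughout [8], is used only where stated.

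**Assumption 1.** The cost $\phi$ is $\mathcal C^2$ and strongly convex, and $\nabla\phi$ is globally Lipschitz. □

Under Assumption 1, $u^\star$ is the minimizer, $x^\star=(u^\star,0)$, and $L_\star$ is the largest eigenvalue of $\nabla^2\phi(u^\star)$.

### B. The Hybrid Closed Loop

Let $x=(u,y)\in\mathbb R^{2n}$, let $\hat x=(\hat u,\hat y)$ be its held sample, and put $e=(e_u,e_y)=x-\hat x$ and $\delta=\sqrt\rho$. The loop of [8] is

$$
\begin{cases}
|e|\le\delta, & \dot u=-k\hat y,\quad \dot y=g-y,\quad \dot{\hat x}=0,\\
|e|\ge\delta, & x^+=x,\quad \hat x^+=x.
\end{cases}\tag{1}
$$

The target system $\mathcal H$ has $g=\nabla\phi(\hat u)$. The ES system $\mathcal H_{\alpha,\omega}$ has

$$
g=\alpha^{-1}\phi(\hat u+\alpha v(\tau))\,v(\tau),\qquad \dot\tau=\omega,
$$

where $v$ is continuous and $T$-periodic, $v$ has mean zero, and $vv^\top$ has mean $I$. The Lie-bracket design $\mathcal H_\varepsilon$ is the case $\alpha=\varepsilon$, $\omega=\varepsilon^{-2}$. (The ES flow maps displayed in [8] list $\dot e$ as zero. We follow the definition of $e$ there, which gives $\dot e=\dot x$.)

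### C. Solutions and Event Rate

Solutions are understood as in [14]. Since $x$ does not jump, we write $x(t)$. Let $t_0<t_1<\cdots$ be the jump times, or *events*, and put $x_j=x(t_j)$ and $h_j=t_{j+1}-t_j$. Every solution satisfies $|x_{j+1}-x_j|=\delta$.

**Definition 1.** Let $N(t)$ be the number of events in $[0,t]$. The *event rate* of a solution is $\mathcal R=\limsup_{t\to\infty}N(t)/t$. The *worst-case rate* $\mathcal R^\star(k,L)$ is the supremum of $\mathcal R$ over all $n$, $\rho$, $\phi\in\mathcal F_L$, and maximal solutions of $\mathcal H$. □

## III. EVENT RATE OF THE HYBRID TARGET SYSTEM

### A. Sampled Dynamics and the Periodic Benchmark

Put $d=\nabla\phi(u)-y$. If the sample $x$ is held for a time $h>0$, the target system reaches

$$
x'=x+(s,p),\qquad s=-khy,\qquad p=ad,\qquad a=1-e^{-h}.\tag{2}
$$

We call (2) a *$\delta$-step* if $|s|^2+|p|^2=\delta^2$. Consecutive samples of $\mathcal H$ form $\delta$-steps. Periodic sampling iterates (2) with a fixed $h$.

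**Proposition 1.** The following hold for every $k>0$.

(a) *Periodic sampling:* Under Assumption 1, the fixed point $x^\star$ of (2) is locally exponentially stable if and only if $1/h>kL_\star$. It is unstable if $1/h<kL_\star$.

(b) *Rotating solution:* For $\phi(u)=\frac L2|u|^2$, $n\ge2$, and any $\rho>0$, the system $\mathcal H$ has a solution with $h_j=1/(kL)$ for all $j$. □

*Proof.* (a) Each eigenvalue $\mu$ of $\nabla^2\phi(u^\star)$ contributes the factor
$$\zeta^2-(2-a)\zeta+1-a(1-k\mu h)$$
to the characteristic polynomial of the linearization. This factor is positive at $\zeta=0,\pm1$. Its roots therefore lie in the open unit disk exactly when $k\mu h<1$. Their product exceeds one when $k\mu h>1$.

(b) Take $h=1/(kL)$, and let $\zeta$ solve $(\zeta-1)^2=-a\zeta$. Then $|\zeta|=1$ and $|\zeta-1|^2=a$. Identify a plane in $\mathbb R^n$ with $\mathbb C$. The sequence
$$y_j=\zeta^jy_0,\qquad u_j=\frac{y_j}{L(1-\zeta)}$$
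satisfies (2), with $|s|^2+|p|^2=(L^{-2}+a)|y_0|^2$. Choose $y_0$ to make this equal to $\rho$. Since $|e|$ increases strictly during flows, the events are exactly $h$ apart. ∎

As $kL\to0$, we have $\zeta\to e^{\pm i\pi/3}$, so six consecutive samples nearly form a regular hexagon.

Our upper bounds use the heavy-ball energy [15]
$$E(x)=\phi(u)-\inf\phi+\tfrac k2|y|^2 .$$
Suppose that $\nabla\phi$ is $L$-Lipschitz on the segment $[u,u']$. Then $\phi(u')-\phi(u)\le\langle y+d,s\rangle+\frac L2|s|^2$, and (2) gives

$$
E(x')-E(x)\le-\frac{|s|^2}{kh}+\Big(\frac1a-\frac1h\Big)\langle p,s\rangle+\frac L2|s|^2+\frac k2|p|^2,\tag{3}
$$

$$
|d'-(d-p)|\le L|s|.\tag{4}
$$

Here $0\le\frac1a-\frac1h\le1$, because $\frac h{1+h}\le a\le h$.

**Definition 2.** A number $R$ is *certified* for $(k,L)$ if there are $c_0>0$ and a globally Lipschitz function $\Psi\ge0$ such that
$$W_\delta(x)=c_0E(x)/\delta^2+\Psi(y/\delta,d/\delta)$$
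satisfies

$$
W_\delta(x')-W_\delta(x)\le Rh-1\tag{5}
$$

for every $\mathcal C^1$ cost that is bounded below, every $\delta>0$, and every $\delta$-step with $\nabla\phi$ being $L$-Lipschitz on $[u,u']$. □

Let $R$ be certified and $\phi\in\mathcal F_L$. Summing (5) along a solution of $\mathcal H$ gives $j\le R(t_j-t_0)+W_\delta(x_0)$, so events cannot accumulate. The flows are linear and the flow and jump sets cover the state space. Every maximal solution is therefore defined for all $t\ge0$, and

$$
N(t)\le Rt+N_0,\qquad N_0=1+W_\delta(x_0).\tag{6}
$$

For a solution without events we set $N_0=0$.

### B. A Bound for Every Gain

The first result shows that the threshold enters the event count only through an additive constant.

**Theorem 1.** For all $k,L>0$, the number
$$R_0(k,L)=k(1+L)\Big(1+\frac{(1+k)L}2\Big)$$
is certified. Hence, for every $\phi\in\mathcal F_L$ and $\rho>0$, every maximal solution of $\mathcal H$ satisfies (6) with $R=R_0(k,L)$. □

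*Proof.* Measure $s,p,d$ in units of $\delta$, and $E$ in units of $\delta^2$. Put $\sigma=|s|$, $P=|p|$, and $m=1+(1+k)L/2$. Then $\sigma,P\le1\le\sigma+P$. Since $-\sigma^2/(kh)\le m^2kh-2m\sigma$, inequality (3) gives
$$E(x')-E(x)\le m^2kh+\big(1+\tfrac L2-2m\big)\sigma+\tfrac k2P .$$
By (4) and $p=ad$, we also have $|d'|-|d|\le L\sigma-P$. The function $E+\big(\frac k2+\frac m{1+L}\big)|d|$ therefore increases by at most
$$m^2kh-\frac m{1+L}(\sigma+P)\le\frac m{1+L}(R_0h-1).$$
Dividing by $m/(1+L)$ gives (5). ∎

**Remark 1.** Each event moves the sample by $\delta$, so the number of events in the transient does grow as $\delta\to0$. This cost is paid once. Together, Proposition 1(b) and Theorem 1 give $kL\le\mathcal R^\star\le R_0$. At $L=1$, these bounds differ by the factor $3+k$. □

### C. The Exact Rate for Small Gain and Curvature

The next theorem is our main result. In the stated range, no cost in $\mathcal F_L$ generates events faster than the rotating solution does.

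**Theorem 2.** There is an absolute constant $k_0>0$ such that the following hold for $0<k\le k_0$, $0<L\le4/5$, and every $\rho>0$.

(a) *Upper bound:* The number $kL$ is certified. Hence, for every $\phi\in\mathcal F_L$, every maximal solution of $\mathcal H$ satisfies $N(t)\le kLt+N_0$ for all $t\ge0$.

(b) *Attainment:* For $\phi(u)=\frac L2|u|^2$ and $n\ge2$, there is a nonempty open set of first samples $x_0$ for which $h_j\to1/(kL)$.

In particular, $\mathcal R^\star(k,L)=kL$. □

*Proof of (a).* Throughout, limits and $o(1)$ refer to $k\to0$ and are uniform in $L\le4/5$.

*Step 1: Reduction to an inequality in three variables.* Put
$$\kappa=kL,\qquad\theta=\kappa h,\qquad\lambda=L^2,\qquad a_*=1-e^{-1/\kappa},\qquad\gamma=\frac1{a_*}-1 .$$
Note that $\lambda\le16/25$ and $\gamma/\kappa=o(1)$. Let $r=\delta/\sqrt{1+\lambda a_*}$. Measure $s$ in units of $r$, the vectors $y,d,p$ in units of $Lr$, and $E$ in units of $Lr^2$. With $\sigma=|s|$ and $P=|p|$, a $\delta$-step satisfies

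$$
s=-\theta y,\qquad p=ad,\qquad a=1-e^{-\theta/\kappa},\qquad\sigma^2+\lambda P^2=1+\lambda a_* .\tag{7}
$$

Put $z=d-\gamma y$. By (4), $|z'|\le\sigma+|z-(1+\gamma)p|$.

Let $f(t)=t^4/4$ on $[0,4/3]$, and continue $f$ affinely with slope $100$. This function is convex, increasing, and Lipschitz. Define

$$
\begin{aligned}
G&=-\frac{\sigma^2}\theta+\Big(\frac1a-\frac\kappa\theta\Big)\langle p,s\rangle+\frac{\sigma^2}2+\frac\kappa2P^2,\\
X&=|y+p|-|y|,\\
U&=f\big(\sigma+|z-(1+\gamma)p|\big)-f(|z|).
\end{aligned}
$$

These bound from above the increments of $E$, $|y|$, and $f(|z|)$. We will find $b_1,b_2,b_3>0$, depending only on $(k,L)$, such that

$$
F:=G+b_1X+b_2U-b_3(\theta-1)\le0\tag{8}
$$

whenever (7) holds. Then $W_\delta=(E+b_1|y|+b_2f(|z|))/b_3$ has the form required in Definition 2, and it increases by at most $\theta-1=kLh-1$.

By (7), the quantities $G,X,U$ depend only on $w=(\theta,P,\eta)$, where $\langle p,s\rangle=\sigma P\eta$ and $\eta\in[-1,1]$.

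*Step 2: The limiting inequality.* Let $\Omega=(0,\infty)\times[0,\sqrt2]\times[-1,1]$ and $q=P^2-1$, so that $|q|\le1$ on $\Omega$. In this step, $\lambda$ ranges over $[0,16/25]$, $\sigma$ denotes the limiting value $\sqrt{1-\lambda q}\in[3/5,4/3)$, and $Y=\sigma/\theta$. On compact subsets of $\Omega$, the functions $G,X,U$ differ by $o(1)$ from

$$
\bar G=-\frac{\sigma^2}\theta+\sigma P\eta+\frac{\sigma^2}2,\qquad
\bar X=\sqrt{Y^2-2YP\eta+P^2}-Y,\qquad
\bar U=f(\sigma)-f(P).
$$

Consider $\bar F=\bar G+\bar X+\bar U-\frac32(\theta-1)$, and put
$$A=\sigma^2-\tfrac12(1-\sigma)^2,\qquad B=1-\tfrac q2 .$$
Squaring $Y+\bar X$ gives $\sigma P\eta=\frac\theta2(P^2-\bar X^2)-\sigma\bar X$. Hence
$$\bar F=-\frac{(\theta\bar X-1+\sigma)^2}{2\theta}-\frac A\theta-B\theta+\frac{\sigma^2+3}2+\bar U .$$
On $\Omega$ we have $\bar U\le(\sigma^4-P^4)/4$, and so
$$\frac{\sigma^2+3}2+\bar U\le\sigma^2+B-\frac{1-\lambda^2}4q^2 .$$
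Since $\sigma\ge3/5$ and $q\le1$, we have $A\ge7/25$ and $B\ge1/2$. Completing the square in $\theta$ gives

$$
\bar F\le-\frac{(\theta\bar X-1+\sigma)^2}{2\theta}-\frac{(\sqrt A-\theta\sqrt B)^2}\theta+M,\tag{9}
$$

where
$$M=(\sqrt A-\sqrt B)^2+\tfrac12(1-\sigma)^2-\tfrac14(1-\lambda^2)q^2 .$$
To bound $M$, we use $(\sqrt A+\sqrt B)^2\ge3/2$ together with
$$\tfrac12(1-\sigma)^2=\frac{\lambda^2q^2}{2(1+\sigma)^2}\le\frac{\lambda^2q^2}5,\qquad|A-B|\le\Big(\big|\tfrac12-\lambda\big|+\frac{\lambda^2}5\Big)|q| .$$
These yield

$$
M\le\Big[\frac23\Big(\big|\tfrac12-\lambda\big|+\frac{\lambda^2}5\Big)^2+\frac{9\lambda^2}{20}-\frac14\Big]q^2\le-\frac{q^2}{40}.\tag{10}
$$

Indeed, the bracket is convex in $\lambda$, equals $-1/12$ at $\lambda=0$, and is below $-0.03$ at $\lambda=16/25$.

The three functions $q$, $\sqrt A-\theta\sqrt B$, and $\theta\bar X-1+\sigma$ vanish together only at $\bar w=(1,1,\frac12)$. At that point $\bar F=0$, and their Jacobian with respect to $(P,\theta,\eta)$ is triangular and invertible. By (9) and (10), $\bar F<0$ on $\Omega\setminus\{\bar w\}$, and $\bar w$ is a critical point of $\bar F$ with negative definite Hessian.

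By compactness in $\lambda$, there is a closed ball $\mathcal B$ centered at $\bar w$ on which this Hessian is negative definite, uniformly in $\lambda$. We take $\mathcal B$ so small that $\theta,P,\sigma\in[0.9,1.1]$ and $\eta\in[0.4,0.6]$ on it.

*Step 3: Choice of the weights, and (8) on $\mathcal B$.* We first show that $G-\bar G$, $X-\bar X$, and $U-\bar U$ tend to zero in $\mathcal C^2(\mathcal B)$. Represent the vectors as $s=(\sigma,0)$ and $p=P(\eta,\sqrt{1-\eta^2})$. Put $\Gamma=1/a-1=1/(e^{\theta/\kappa}-1)$. For $i\le2$, its $i$th derivative is $O(\kappa^{-i}\Gamma)=o(1)$. This settles every term except the norm of
$$z-(1+\gamma)p=\Gamma p-\gamma(y+p).$$
On $\mathcal B$, the vectors $p$ and $y+p$ are uniformly linearly independent. The norm of this combination is therefore at least a constant times $\Gamma+\gamma$. The $i$th derivatives of the combination are $O(\kappa^{-i}(\Gamma+\gamma))$. Its norm thus has $\mathcal C^2$ size $O(\kappa^{-2}(\Gamma+\gamma))=o(1)$, as required.

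The rotating solution corresponds to
$$w_*=\big(1,\sqrt{a_*},\sqrt{a_*}/2\big)=\bar w+o(1).$$
At this point $\sigma=|y|=1$ and $\langle p,s\rangle=a_*/2$, so $G=X=0$. Moreover, $z-(1+\gamma)p=-\gamma y$, and
$$|z|^2=\frac1{a_*}+\gamma+\gamma^2=(1+\gamma)^2 .$$
Hence $U=0$ as well, and $F(w_*)=0$ for any choice of weights.

The gradients of $\theta$, $\bar U$, and $\bar X$ at $\bar w$ are linearly independent. This is because $\bar U$ depends only on $P$, with $\partial_P\bar U=-(1+\lambda)$, while $\partial_\eta\bar X=-1$. For small $k$, the linear system $\nabla F(w_*)=0$ therefore determines the weights. Since $\nabla\bar F(\bar w)=0$, they satisfy
$$(b_1,b_2,b_3)=(1,1,\tfrac32)+o(1).$$
With this choice, $F-\bar F\to0$ in $\mathcal C^2(\mathcal B)$. For small $k$, the function $F$ is thus concave on $\mathcal B$ and vanishes at its critical point $w_*$. This proves (8) on $\mathcal B$.

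*Step 4: The rest of $\Omega$.* Let $P\le\sqrt2$ and $k$ be small. Then $\sigma\in[1/2,4/3]$, $X\le P$, $U\le100(\sigma+2P)$, and $b_3\ge1$. Hence
$$F\le C-\frac1{4\theta}-\theta$$
for an absolute constant $C$. This proves (8) for $\theta$ outside a fixed compact subinterval of $(0,\infty)$. On the remaining compact part of $\Omega$, with the interior of $\mathcal B$ removed, $\bar F$ is at most a negative constant and $F=\bar F+o(1)$. So (8) holds there too.

*Step 5: The case $P\ge\sqrt2$.* Now (7) gives $\sigma\le1$ and $LP\le2$. Therefore $G\le P+\frac12+kP$ and $X\le P$.

Since $a\le h$, we have $\gamma a|y|\le\gamma\sigma/\kappa=o(1)$. Put $Z=(1-a)|z|$. The identities
$$az=p-\gamma ay,\qquad z-(1+\gamma)p=(1-a)z-\gamma ay-\gamma p$$
give
$$|z|\ge Z+P-o(1),\qquad\sigma+|z-(1+\gamma)p|\le Z+1+o(1)P .$$
Because $f$ is increasing, Lipschitz, and convex,
$$U\le f(Z+1)-f(Z+P)+o(1)P\le f(1)-f(P)+o(1)P .$$
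Finally, $f(P)-f(1)\ge100(P-\frac43)\ge4P$. Altogether $F\le2-2P+o(1)P$, which is negative for small $k$. This completes the proof of (8). ∎

*Proof of (b).* In the units of Step 1, the map from one sample to the next is
$$y'=y+ad,\qquad d'=(1-a)d-\theta y,$$
where $\theta$ is the unique root of $\theta^2|y|^2+\lambda a^2|d|^2=1+\lambda a_*$. This map commutes with orthogonal transformations. It therefore induces a map on $(Y,D,\eta)$, where $Y=|y|$, $D=|d|$, and $\langle y,d\rangle=-YD\eta$.

The rotating solution is a fixed point of the induced map, located at $(1,1,\frac12)+o(1)$. Near $(1,1,\frac12)$, the root $\theta$ is bounded away from zero. By the implicit function theorem, the induced map differs by $o(1)$ in $\mathcal C^1$ from
$$Y'=\sqrt{Y^2-2YD\eta+D^2},\qquad D'=\sqrt{1+\lambda-\lambda D^2},\qquad\eta'=\frac{Y-D\eta}{Y'} .$$
The Jacobian of this map at $(1,1,\frac12)$ is block triangular. Its $D$ entry is $-\lambda$, and its $(Y,\eta)$ block is
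$$\begin{pmatrix}1/2&-1\\3/4&-1/2\end{pmatrix},$$
with eigenvalues $\pm i/\sqrt2$. After decreasing $k_0$, the fixed point is locally exponentially stable. Along every solution that it attracts, $\theta_j\to1$. ∎

**Remark 2.** The condition $L\le4/5$ reflects the equal weights of $e_u$ and $e_y$ in the trigger. Suppose that events are triggered by $|e_u|^2+\beta^2|e_y|^2\ge\rho$ instead. In the variables $(u,\beta y)$, this is (1) with cost $\beta\phi$ and gain $k/\beta$. With $\beta=4/(5L)$, the worst-case rate is therefore $kL$ for any $L$, provided that $kL\le4k_0/5$. □

## IV. EVENT-TRIGGERED EXTREMUM SEEKING

Inequality (5) is robust to perturbations, which lets us treat the dithered loop directly on an infinite horizon. The effect of the dither is measured by
$$\nu=\alpha+\frac1{\alpha\omega}.$$
For $\mathcal H_\varepsilon$, we have $\nu=2\varepsilon$. The next theorem covers both designs of [8], and it involves only the curvature at the minimizer.

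**Theorem 3.** Let Assumption 1 hold, and fix $k>0$, $\Delta>0$, and $L>L_\star$. Put $R=kL$ if $k\le k_0$ and $L\le4/5$, and put $R=R_0(k,L)$ otherwise. There are $c,C>0$, depending only on $\phi,v,k,\Delta,L$, such that the following hold whenever $\delta,\nu\le c$, for every maximal solution of $\mathcal H_{\alpha,\omega}$ with $|x(0)-x^\star|\le\Delta$.

(a) *Accuracy:* The solution is defined for all $t\ge0$, its events do not accumulate, and
$$|x(t)-x^\star|\le C\big(e^{-ct}|x(0)-x^\star|+\delta+\nu\big).$$

(b) *Thresholds above the dither level:* If $\nu\le c\delta$, then $\mathcal R\le R\,(1+C\nu/\delta)$.

(c) *Thresholds below the dither level:* For $\mathcal H_\varepsilon$, if $\phi(u^\star)\ne0$ and $\delta\le c\varepsilon$, then
$$\frac c{\varepsilon\delta}\le\mathcal R\le\frac C{\varepsilon\delta}.$$

Items (a) and (b) also hold for $\mathcal H$, with $\nu=0$ and any initial condition. □

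*Proof.* Constants may change from line to line, but they never depend on $\alpha,\omega,\delta$. We assume $\delta,\nu\le1$. After a possible jump at $t=0$, we have $|e|\le\delta$.

(a) Define $\chi$ by $\dot\chi=-\chi+g-\nabla\phi(\hat u)$ and $\chi(0)=0$. For $\mathcal H$, we have $\chi\equiv0$. With $\tilde y=y-\chi$,
$$\dot u=-k\tilde y+O(\delta+|\chi|),\qquad\dot{\tilde y}=\nabla\phi(\hat u)-\tilde y=\nabla\phi(u)-\tilde y+O(\delta).$$
Consider the standard heavy-ball Lyapunov function
$$V=(1+k)\big(\phi(u)-\phi(u^\star)\big)+\tfrac k2|\tilde y|^2+\tfrac12|u-u^\star-k\tilde y|^2 .$$
It is comparable to $|(u,\tilde y)-x^\star|^2$, and $|\nabla V|\le C\sqrt V$. Without the perturbation terms, its derivative is
$$-k|\tilde y|^2-k\langle u-u^\star,\nabla\phi(u)\rangle\le-cV .$$
Hence there are global constants $C_1\ge1$ and $c_1>0$ such that

$$
|x(t)-x^\star|\le C_1\Big(e^{-c_1t}|x(0)-x^\star|+\delta+\sup_{[0,t]}|\chi|\Big).\tag{11}
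$$

We now bound $\chi$ on an initial time interval where $|x-x^\star|\le C_1(\Delta+2)$. On this interval $\dot x$ is bounded, so events do not accumulate. Put
$$\Theta(u,\tau)=\frac1\omega\int_0^\tau\big[\alpha^{-1}\phi(u)v+(vv^\top-I)\nabla\phi(u)\big]\,d\tau' .$$
This function is periodic in $\tau$. For $u$ in a bounded set, it is bounded by $C\nu$ and is $C\nu$-Lipschitz in $u$. During flows, Taylor's formula gives
$$g-\nabla\phi(\hat u)=\tfrac d{dt}\Theta(\hat u,\tau)+O(\alpha).$$
Thus $\tilde\chi=\chi-\Theta(\hat u,\tau)$ starts at $O(\nu)$ and satisfies $\dot{\tilde\chi}=-\tilde\chi+O(\nu)$ during flows.

The first jump of $\tilde\chi$ is $O(\nu)$. Its jump at $t_{j+1}$ is at most
$$C\nu|u_{j+1}-u_j|\le C\nu\min\{\delta,kh_j|y_j|\}\le C\nu(1-e^{-h_j}).$$
The contributions of these jumps at time $t$ telescope:
$$\sum_{t_{j+1}\le t}e^{-(t-t_{j+1})}(1-e^{-h_j})=\sum_{t_{j+1}\le t}\big(e^{-(t-t_{j+1})}-e^{-(t-t_j)}\big)\le1 .$$
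So $|\chi|\le C\nu$, however frequent the events are. When $C\nu<1$, inequality (11) keeps $x$ strictly inside the ball under consideration. The bounds therefore hold for all time.

(b) We may assume that there are infinitely many events. By (a), eventually $|x_j-x^\star|\le C\delta$. For small $\delta$, the gradient is then $L$-Lipschitz on each segment $[u_j,u_{j+1}]$.

Let $x_j'$ be the image of $x_j$ under (2) with $h=h_j$. Integrating the equation for $\tilde y$ gives

$$
x_{j+1}-x_j'=\big(0,\ \chi(t_{j+1})-e^{-h_j}\chi(t_j)\big)=O(\nu).\tag{12}
$$

Hence $x_j\mapsto x_j'$ is a $\delta_j$-step, where $|\delta_j-\delta|\le C\nu\le\delta/2$. By Theorems 1 and 2, inequality (5) holds for this step with $W_{\delta_j}$.

On the set where $|x-x^\star|\le C\delta$ and $\delta'\in[\delta/2,2\delta]$, the function $(x,\delta')\mapsto W_{\delta'}(x)$ is $C/\delta$-Lipschitz. Indeed, on this set $E=O(\delta^2)$, the vectors $\nabla E,y,d$ are $O(\delta)$, and $d$ is Lipschitz in $x$. It follows that, for all large $j$,
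$$W_\delta(x_{j+1})-W_\delta(x_j)\le Rh_j-1+C\nu/\delta .$$
Summing gives $\mathcal R\le R/(1-C\nu/\delta)$, which proves (b) for small $c$.

(c) By (a), eventually $|x-x^\star|\le C\varepsilon$. Then $\phi(\hat u+\varepsilon v)=\phi(u^\star)+O(\varepsilon^2)$, so
$$\dot y=\varepsilon^{-1}\phi(u^\star)v(\tau)+O(\varepsilon).$$
In particular $|\dot x|\le C/\varepsilon$, and so $h_j\ge\varepsilon\delta/C$. This is the upper bound.

In any time window of length $T\varepsilon^2$, the state $y$ follows a translate of the closed curve $\varepsilon\phi(u^\star)\int_0^\tau v$, up to an error $O(\varepsilon^3)$. Its range in the window therefore has diameter at least $c_2\varepsilon$, for a constant $c_2>0$. If the window contains $m$ events, that diameter is at most $(m+2)\delta$. For $\delta\le c_2\varepsilon/4$, we get $m\ge c_2\varepsilon/(2\delta)$. This is the lower bound. ∎

**Remark 3.** Let $L_\star<4/5$ and $k\le k_0$, and let $\rho\to0$ with $\nu/\sqrt\rho\to0$. One such choice is $\rho=\varepsilon$ in $\mathcal H_\varepsilon$. By Theorem 3, the residual error tends to zero while $\limsup\mathcal R\le kL_\star$, uniformly over bounded sets of initial conditions. By Proposition 1(a), periodic sampling of the target system at any rate below $kL_\star$ is unstable for the same cost. □

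## V. EXAMPLES

The simulation in [8] uses $k=0.75$ and a quadratic cost with $L_\star=(1+\sqrt2)/2$. Theorem 1 gives $\mathcal R<3.41$ for its target system, for every $\rho$ and every initial condition. By Theorem 3, the same bound holds semi-globally for $\mathcal H_\varepsilon$ once $\rho$ and $\varepsilon/\sqrt\rho$ are small enough.

Our second example shows that Theorem 2 needs a restriction on $L$. When the curvature is large, one update of $\hat u$ changes the gradient by several thresholds. The filter then generates a burst of events while it catches up.

**Proposition 2.** For every integer $m$ with $1\le m<L$,
$$\liminf_{k\to0}\frac{\mathcal R^\star(k,L)}k\ge\frac{m(m+1)}2 .$$
□

*Proof.* Take $n=1$, $\rho=1$, and $\phi(u)=\mu u^2/2$ with $m<\mu\le L$. In the coordinates $(y,d)$, a step is
$$y'=y+ad,\qquad d'=(1-a)d-\mu khy,\qquad(khy)^2+(ad)^2=1 .$$
In each of the following two regions, this map is continuous and has a locally uniform limit as $k\to0$.

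- If $y>0$ and $|d|<1$, then $h\to\infty$, $kh\to\sqrt{1-d^2}/y$, and $(y',d')\to(y+d,-\mu\sqrt{1-d^2})$.
- If $d<-1$, then $h$ stays bounded and $(y',d')\to(y-1,d+1)$.

Let $\bar d\in(0,1)$ solve $\mu\sqrt{1-\bar d^2}=m+\bar d$, and put $\bar y=(m-\bar d)/2$. For small $k$, a solution starting near $(\bar y,\bar d)$ takes one step of the first kind and then $m$ steps of the second kind. Let $\Pi_k$ be the composition of these steps, followed by a change of sign. Near $(\bar y,\bar d)$, it converges uniformly to
$$\Pi_0(y,d)=\big(m-y-d,\ \mu\sqrt{1-d^2}-m\big).$$

The point $(\bar y,\bar d)$ is fixed by $\Pi_0$, and both eigenvalues of the Jacobian there are negative. It is thus a nondegenerate zero of $\Pi_0-\mathrm{id}$. By stability of the Brouwer degree, $\Pi_k$ has a fixed point that tends to $(\bar y,\bar d)$.

The dynamics are odd, so this fixed point yields a periodic solution. Its event rate satisfies
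$$\mathcal R/k\to(m+1)\,\bar y\big/\sqrt{1-\bar d^2}.$$
As $\mu\downarrow m$, we have $\bar d\to0$, and this limit tends to $m(m+1)/2$. ∎

For instance, if $2<L<3$, then $\mathcal R^\star(k,L)>kL$ for all small $k$. For every $L>1$, Theorem 1 and Proposition 2 give
$$\frac{L(L-1)}2\le\liminf_{k\to0}\frac{\mathcal R^\star(k,L)}k\le\limsup_{k\to0}\frac{\mathcal R^\star(k,L)}k\le\frac{(L+1)(L+2)}2 .$$
The leading term of Theorem 1 is therefore exact when $k\to0$ and then $L\to\infty$. In this regime, the weighted trigger of Remark 2 lowers the worst-case rate by a factor of about $L/2$.

## VI. CONCLUSION

For smooth costs that are bounded below, the long-run event rate of the target system of [8] is bounded independently of the threshold. For small gains and $L\le4/5$, its worst case is exactly $kL$, the stability limit of periodic sampling. For strongly convex costs, the dithered controller inherits the upper bounds as the threshold shrinks, provided that the dither level $\nu$ shrinks faster.

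The constant $k_0$ comes from a compactness argument. We have not computed it, and we have not shown that the restriction on the gain is necessary. We also do not know whether the small-gain formula $\mathcal R^\star=kL$ holds for $4/5<L\le2$.
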